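\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\sym}[2]{\langle #1 : #2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title[Configuration tracking and the exponent $1/2$]{Configuration tracking: a necessary and sufficient condition above H\"older exponent $1/2$, undecidability below}
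\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study forced affine connection control systems with unbounded controls. Every smooth curve can be tracked by trajectories of bounded length, or in a H\"older norm of exponent $\alpha\in(1/2,1)$, if and only if the iterated cones of symmetric products fill the tangent space on a dense set. This condition is decidable for rational data. For $\alpha\le 1/2$, and in particular for the usual configuration tracking property and its strong version, we prove that no algorithmic criterion exists. This holds already for rational kinetic energies on a cube of fixed dimension, with two control forces and no external force. We also show that, in dimension at least two, one force never gives the tracking property, while two suitably chosen forces always do.
\end{abstract}

\maketitle

\section{Introduction}

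An underactuated mechanical system cannot follow most curves of its configuration manifold $Q$ exactly. It has the configuration tracking property (CTP) if it can follow all of them with arbitrary uniform precision, and the strong property (SCTP) if it can do so from the prescribed initial velocity. The basic problem is to recognize these systems from their equations.

Sufficient conditions of increasing generality were given by Bullo and Lewis \cite{BL}, Chambrion and Sigalotti \cite{CS}, and Barbero-Li\~n\'an and Sigalotti \cite{BS10,BS15}. In \cite{BS10}, averaging produces cones of vector fields $\K_0\subset\K_1\subset\cdots$, and the SCTP holds when they fill every tangent space. In \cite{BS15}, kinematic reduction adds Lie brackets to this construction. It gives the CTP for a symmetric submarine whose cones do not fill the tangent space. Recent sufficient conditions for related problems can be found in \cite{RT,BP}.

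The aim of this paper is to determine how far such conditions can be made necessary. The answer depends on the H\"older exponent $\alpha$ with which the tracking error is measured, the usual case being $\alpha=0$.

For $1/2<\alpha<1$ we obtain a complete characterization. Every smooth curve is trackable if and only if $\K_n(q)=T_qQ$ for a dense set of points $q$, where $n=\dim Q$ (Theorem~\ref{thm:criterion}). The same condition characterizes uniform tracking by trajectories of bounded length. No constant rank assumption is made. For curves contained in a certain open dense subset of $Q$, which is all of $Q$ for invariant systems on Lie groups, we also determine exactly which ones are trackable in these senses (Theorem~\ref{thm:curve}).

For $0\le\alpha\le1/2$ we prove that no algorithmic characterization exists. The CTP and the SCTP are undecidable, even for rational kinetic energies on a cube with two potential control forces (Theorem~\ref{thm:undec}). Moreover, every effectively checkable list of sufficient conditions, finite or infinite, misses some system that has the property. Thus the sequence of criteria in \cite{BL,CS,BS10,BS15} cannot be completed.

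The exponent $1/2$ separates the two mechanisms combined in \cite{BS15}: the submarine studied there tracks every smooth curve exactly when $\alpha\le 1/2$. The number of forces is also sharp. If $n\ge2$, one force never gives the CTP, whereas every affine connection admits two forces that do (Theorem~\ref{thm:two}).

Several ingredients have a history. The sufficiency proofs refine the averaging arguments of \cite{BL,BS10,Liu}. Definite vector-valued quadratic forms are known obstructions to local controllability \cite{BL}, and the cones they generate describe vibrational forces in \cite{BR}. The obstruction needed here is only semidefinite, and the velocities in its kernel may be arbitrarily large. We control their effect by Young integration. On the computational side, hardness of controllability was studied in \cite{Kaw}, and undecidability results for differential equations appear in \cite{DL,GBC,Kor}. The closest of these is \cite{GBC}, on the blow-up of a single initial value problem. Tracking requires a statement about all initial conditions at once, which we prove directly.

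Sections~\ref{S2} and~\ref{S3} contain the background and the approximation results. The criterion is proved in Section~\ref{S4} and undecidability in Section~\ref{S5}. Section~\ref{S6} treats the submarine.

\section{Notation and preliminaries}\label{S2}

Let $Q$ be a smooth $n$-dimensional manifold and $\mathfrak X(Q)$ its space of smooth vector fields. Let $I=[0,\tau]$, where $\tau>0$ is arbitrary. We fix a closed embedding of $Q$ in a Euclidean space, and for $0\le\alpha<1$ we put
\[
[f]_\alpha=\sup_{t\ne t'}\frac{|f(t)-f(t')|}{|t-t'|^\alpha},\qquad \|f\|_\alpha=\sup|f|+[f]_\alpha .
\]
Convergence to a smooth curve in this norm does not depend on the embedding. Uniform convergence with bounded derivatives implies convergence in $\|\cdot\|_\alpha$ for every $\alpha<1$.

\subsection{Affine connection control systems}

A \emph{forced affine connection control system} (FACCS) $\Sigma=(Q,\nabla,Y,\mathscr Y,\R^k)$ consists of an affine connection $\nabla$, a smooth external force $Y(t,v)\in T_qQ$ that is affine in $v\in T_qQ$, and control vector fields $\mathscr Y=\{Y_1,\dots,Y_k\}\subset\mathfrak X(Q)$. We call
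\[
E_\gamma(t)=\nabla_{\dot\gamma(t)}\dot\gamma(t)-Y(t,\dot\gamma(t))
\]
the \emph{defect} of a curve $\gamma\colon I\to Q$. A \emph{trajectory} is a curve with absolutely continuous velocity such that $E_\gamma=\sum_a u_aY_a(\gamma)$ for some $u\in L^\infty(I,\R^k)$.

The symmetric product is $\sym{Z}{W}=\nabla_ZW+\nabla_WZ$. Write $\Lin(A)=A\cap(-A)$. The convex cones of \cite{BS10} are
\[
\K_0=\overline{\spa_{C^\infty(Q)}\mathscr Y},\qquad
\K_l=\overline{\K_{l-1}-\co\{\sym ZZ\mid Z\in\Lin(\K_{l-1})\}},
\]
where the closures are taken in $\mathfrak X(Q)$ for uniform convergence on compact sets. We set $\K_l(q)=\{V(q)\mid V\in\K_l\}$.

\begin{lemma}\label{lem:product}
If $Z,W\in\Lin(\K_l)$ and $\sym ZZ\in\K_l$, then $\sym ZW\in\Lin(\K_{l+1})$.
\end{lemma}

\begin{proof}
Let $Z_\pm=\delta^{-1}Z\mp\frac\delta2W$. The field $\delta^{-2}\sym ZZ-\sym{Z_\pm}{Z_\pm}$ belongs to $\K_{l+1}$ and tends to $\pm\sym ZW$ as $\delta\to0$.
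\end{proof}

\subsection{Two limit theorems}

We use the \emph{averaging theorem} in the following form \cite[Chapter~2]{SVM}. Let $f(t,\vartheta,x)$ be smooth and periodic in $\vartheta$, with mean $\bar f(t,x)$, and let $x$ solve $\dot x=\bar f(t,x)$ on $I$. Then, as $\omega\to\infty$, solutions of $\dot x_\omega=f(t,\omega t,x_\omega)+o(1)$ with $x_\omega(0)\to x(0)$ exist on $I$ and converge uniformly to $x$.

The $\rho$-variation of a path $x$ is the supremum of $(\sum_i|x(t_{i+1})-x(t_i)|^\rho)^{1/\rho}$ over all partitions. Fix $\rho\in[1,2)$. For Lipschitz paths, write $x_j\Rightarrow x$ if $x_j\to x$ uniformly with bounded $\rho$-variation. Smooth maps preserve this convergence.

\begin{prop}[See \cite{Young} and {\cite[Chapter~1]{LCL}}]\label{prop:young}
If $x_j\Rightarrow x$ and $y_j\Rightarrow y$, then $\int_{t_0}^{\,\cdot}y_j\,dx_j\Rightarrow\int_{t_0}^{\,\cdot}y\,dx$. If the $x_j$ are square matrices, the solutions of $\dot R_j=R_j\dot x_j$, $R_j(t_0)=\mathrm{Id}$, satisfy $R_j\Rightarrow R$, where $\dot R=R\dot x$, $R(t_0)=\mathrm{Id}$.
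\end{prop}

These are the continuity theorems for Young integrals and Young differential equations. They apply because, by interpolation, $x_j\Rightarrow x$ implies convergence in $\rho'$-variation for $\rho<\rho'<2$.

\section{Tracking problem}\label{S3}

\begin{defn}
Let $0\le\alpha<1$. A smooth curve $\gamma\colon I\to Q$ is \emph{$\alpha$-trackable} if there are trajectories $\xi_j\colon I\to Q$ with $\xi_j(0)=\gamma(0)$ and $\|\xi_j-\gamma\|_\alpha\to0$. It is \emph{trackable with bounded length} if this holds for $\alpha=0$ and the lengths of the $\xi_j$ are bounded. We add the word \emph{strongly} if one can also require $\dot\xi_j(0)=\dot\gamma(0)$.

The system has the \emph{$\alpha$-CTP} if every smooth curve is $\alpha$-trackable, and the \emph{$\alpha$-SCTP} if every smooth curve is strongly $\alpha$-trackable.
\end{defn}

The $0$-CTP and the $0$-SCTP are the CTP and the SCTP of \cite{BS15}. The properties become stronger as $\alpha$ increases.

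\subsection{Tracking results for control-affine systems}

For uniform convergence the next result is classical \cite{Liu}. We need it at the exponent $1/2$.

\begin{prop}\label{prop:brackets}
Let $X_0(t,\cdot),X_1,\dots,X_r$ be smooth vector fields on a manifold. Suppose that $\dot\gamma=X_0(t,\gamma)+\sum_a\psi_a(t)V_a(\gamma)$, where the sum is finite, the $\psi_a$ are smooth, and the $V_a$ are iterated Lie brackets of $X_1,\dots,X_r$ of length at least one. Then $\gamma$ is a $\|\cdot\|_{1/2}$-limit of solutions of
\[
\dot\xi=X_0(t,\xi)+\sum_{i=1}^ru_i(t)X_i(\xi),\qquad \xi(0)=\gamma(0),
\]
with $u$ smooth. The value $u(0)$ can be prescribed.
\end{prop}

\begin{proof}
By induction, it suffices to replace one term $\psi(t)[V,W]$ by smooth multiples of $V$ and $W$. We fix an integer $J$ and remove this term in $J$ equal portions.

At each step, write the equation of the current curve as $\dot\xi=F(t,\xi)+\frac\psi J[V,W]$. With $c=\sqrt{2/J}$, define
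\begin{align*}
\dot\xi_\omega&=F(t,\xi_\omega)+c\sqrt\omega\,(\cos\omega t\;V+\psi\sin\omega t\;W)(\xi_\omega),\qquad \xi_\omega(0)=\gamma(0),\\
g_\omega&=c\,\omega^{-1/2}(\sin\omega t\;V-\psi\cos\omega t\;W)(\xi_\omega).
\end{align*}
In the ambient space,
\[
\tfrac{d}{dt}(\xi_\omega-g_\omega)=F-c^2(\sin\omega t\;DV-\psi\cos\omega t\;DW)(\cos\omega t\;V+\psi\sin\omega t\;W)+O(\omega^{-1/2}).
\]
The right-hand side is bounded and averages to $F+\frac\psi J[V,W]$. Hence $\|\xi_\omega-g_\omega-\xi\|_{1/2}\to0$. Since $[g_\omega]_{1/2}^2\le2\sup|g_\omega|\sup|\dot g_\omega|$, we obtain
\[
\sup|\xi_\omega-\xi|\to0,\qquad \limsup_{\omega\to\infty}\,[\xi_\omega-\xi]_{1/2}\le CJ^{-1/2}.
\]
Here $C$ depends only on bounds for $V$ and $\psi W$ on a fixed neighbourhood of $\gamma(I)$.

These errors do not add up. The difference $\xi-\gamma$ is Lipschitz, so its H\"older quotients are small when $|t-t'|$ is small. Those of $\xi_\omega-\xi$ tend to zero when $|t-t'|$ is bounded below. Therefore
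\[
\limsup_{\omega\to\infty}\,[\xi_\omega-\gamma]_{1/2}\le\max\{[\xi-\gamma]_{1/2},\,CJ^{-1/2}\}.
\]
After $J$ steps with large enough frequencies, the total error is at most $(C+1)J^{-1/2}$, and $J$ is arbitrary. Finally, $u(0)$ is adjusted by a bounded change of $u$ on a short initial interval.
\end{proof}

\subsection{Strong tracking by averaging}

We say that a smooth curve has \emph{order $l$} if $E_\gamma=\sum_a\lambda_a(t)V_a(\gamma)$ for finitely many $V_a\in\K_l$ and smooth $\lambda_a\ge0$. Coefficients of fields in $\Lin(\K_l)$ may have either sign, since a smooth function on $I$ is a difference of positive ones.

Such curves are strongly trackable by \cite[Theorem~4.4]{BS10}, in the form recalled in \cite{BS15}. We follow that proof and keep track of stronger norms. To control lengths we use concentrated oscillations, a device familiar from convex integration \cite{MS}.

\begin{prop}\label{prop:averaging}
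Let $\gamma$ have order $l$ and let $\alpha<1$. There are trajectories $\xi_j$, with the same initial position and velocity as $\gamma$, such that $\|\xi_j-\gamma\|_\alpha+\|\dot\xi_j-\dot\gamma\|_{L^1}\to0$.
\end{prop}

\begin{proof}
Replace each $\lambda_a$ by a close positive function and each $V_a$ by a field that is uniformly close to it near $\gamma(I)$. By Gronwall's lemma, the solution with the same initial data is $C^1$-close to $\gamma$. Only the Lipschitz constant of the unperturbed equation enters this estimate. This settles the case $l=0$.

For $l\ge1$, the same remark allows us to assume that
\[
E_\gamma=F(t,\gamma)-\sum_i\phi_i(t)^2\sym{Z_i}{Z_i}(\gamma).
\]
Here $F$ is a combination of fields of $\K_{l-1}$ with smooth nonnegative coefficients, the $\phi_i$ are smooth, and $Z_i\in\Lin(\K_{l-1})$. Given $\delta>0$, choose smooth $1$-periodic functions $\sigma_i$ with disjoint supports such that
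\[
\sigma_i(0)=0,\qquad\int_0^1\sigma_i=0,\qquad\int_0^1\sigma_i^2=2,\qquad\int_0^1|\sigma_i|\le\delta .
\]
Let $\xi=\xi_\omega$ have the initial data of $\gamma$ and solve
\[
E_\xi=F(t,\xi)+\sum_i\tfrac d{dt}\big(\phi_i(t)\sigma_i(\omega t)\big)Z_i(\xi).
\]
It has order $l-1$. With $W=\sum_i\phi_i(t)\sigma_i(\omega t)Z_i$ and $v=\dot\xi-W$, the equation becomes the following system on $TQ$:
\[
\dot\xi=v+W,\qquad\nabla_{\dot\xi}v=Y(t,v+W)+F-\nabla_{v+W}W .
\]
The mean of $W$ is zero and that of $\nabla_WW$ is $\sum_i\phi_i^2\sym{Z_i}{Z_i}$. Since $Y$ is affine, $\dot\gamma$ solves the averaged system, and so $v\to\dot\gamma$ uniformly.

Thus $\xi_\omega\to\gamma$ uniformly with bounded derivatives, and $\limsup\|\dot\xi_\omega-\dot\gamma\|_{L^1}\le C\delta$ with $C$ independent of $\delta$. We conclude by induction on $l$.
\end{proof}

\section{A necessary and sufficient condition for tracking}\label{S4}

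We first describe the cones $\K_l$ on an open dense subset of $Q$. We then show that on this set they account for all smooth limits of trajectories of bounded $\rho$-variation, $\rho<2$.

\subsection{Pointwise description of the cones}

The rank of a smooth distribution is only required to be locally constant. Let $\cC_0(q)=\cD_0(q)=\spa\mathscr Y(q)$, and let $\Omega_0$ be the open dense set on which $\cD_0$ has locally constant rank. Given a smooth distribution $\cD_{l-1}$ on an open set $\Omega_{l-1}$, define there
\[
\cC_l(q)=\overline{\cD_{l-1}(q)-\co\{\sym ZZ(q)\mid Z\text{ a local section of }\cD_{l-1}\}},\qquad \cD_l(q)=\Lin(\cC_l(q)).
\]
Let $\Omega_l\subset\Omega_{l-1}$ be the set of points near which $\cD_l$ is a smooth distribution. The $\cC_l(q)$ are closed convex cones that increase with $l$. Part (c) below adapts the partition of unity argument of \cite[Section~4.1]{BS15}.

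\begin{lemma}\label{lem:cones}
\begin{enumerate}
\item[(a)] Each $\Omega_l$ is open and dense, and $\cD_{n-1}=\cD_n$ on $\Omega_n$.
\item[(b)] $\K_l(q)\subset\cC_l(q)$ for every $q\in\Omega_l$.
\item[(c)] Every smooth section of $\cC_l$ with compact support in $\Omega_l$ belongs to $\K_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The symmetric product induces a tensor $\beta\colon\cD_{l-1}\times\cD_{l-1}\to TQ/\cD_{l-1}$. In an adapted local frame, $\cD_l(q)$ is a semialgebraic function of the components of $\beta(q)$. The domain of this function is a finite union of smooth submanifolds on each of which it is smooth \cite[Chapters~2 and~9]{BCR}. Their preimages under the smooth map $\beta$ are locally closed. A locally closed set with empty interior is nowhere dense, so the interiors of the preimages have dense union. This union lies in $\Omega_l$.

Near a point of $\Omega_n$, either all the $\cD_l$ vanish or the $n+1$ ranks of $\cD_0,\dots,\cD_n$ lie in $\{1,\dots,n\}$. In both cases $\cD_{l-1}=\cD_l$ near the point for some $l\le n$, and the sequence is stationary from there on.

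(b) This follows by induction, since the elements of $\Lin(\K_{l-1})$ restrict to sections of $\cD_{l-1}$.

(c) For $l=0$, use a partition of unity. Let $l\ge1$, let $V$ be such a section, and let $\delta>0$. Cover its support by finitely many open sets $U_i\subset\Omega_l$ on which $V$ is $\delta$-close to a field $V_i=D_i-\sum_j\sym{Z_{ij}}{Z_{ij}}$, with $D_i,Z_{ij}$ sections of $\cD_{l-1}$. Choose $\chi_i\in C_c^\infty(U_i)$ with $\sum\chi_i^2\le1$, and with equality on the support of $V$. Then $\sum\chi_i^2V_i$ is $\delta$-close to $V$. It belongs to $\K_l$ by the induction hypothesis and the identity
\[
\chi^2\sym ZZ=\sym{\chi Z}{\chi Z}-2\chi\,(Z\chi)\,Z .
\]
Since $\K_l$ is closed, $V\in\K_l$.
\end{proof}

Write $\cC=\cC_n$ and $\cD=\cD_n$. Let $\cN(q)\subset\cD(q)$ be the kernel of the tensor $\cD\times\cD\to TQ/\cD$ induced by the symmetric product. The \emph{regular set} $\Omega$ is the set of points of $\Omega_n$ near which $\cN$ has constant rank. It is open and dense. If $\nabla$ and $\mathscr Y$ are left-invariant on a Lie group, then $\Omega=Q$.

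Near $q_0\in\Omega$, choose a frame $X_1,\dots,X_n$ made of three blocks. The first $s$ fields span a complement of $\cN$ in $\cD$, the next ones span $\cN$, and the last $m$ span a complement of $\cD$. Let $w(v)\in\R^s$ and $p(v)\in\R^m$ be the first and last blocks of components of a tangent vector $v$. Put
\[
B_q(w)=\frac12\sum_{i,j\le s}w_iw_j\,p\big(\sym{X_i}{X_j}(q)\big).
\]

\begin{lemma}\label{lem:normal}
The following statements hold near $q_0$.
\begin{enumerate}
\item[(a)] There is a smooth one-form $A$, with values in the $m\times m$ matrices, such that every curve $\xi$ with absolutely continuous velocity satisfies
\begin{equation}\label{eq:p}
\tfrac d{dt}p(\dot\xi)+A(\dot\xi)\,p(\dot\xi)+B_\xi(w(\dot\xi))=p(Y(t,\dot\xi))+p(E_\xi).
\end{equation}
\item[(b)] There is a covector $\lambda$ such that $\lambda B_q(w)\ge|w|^2$ for all $q$ and $w$.
\item[(c)] A vector $v$ belongs to $\cC(q)$ if and only if $p(v)=-\sum_{i=1}^sB_q(w^i)$ for some $w^1,\dots,w^s\in\R^s$. In that case $\sum|w^i|^2\le|\lambda|\,|p(v)|$. In particular, $\cC$ is closed in $T\Omega$.
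\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\dot\xi=\sum v_iX_i$, then $\nabla_{\dot\xi}\dot\xi=\sum\dot v_iX_i+\frac12\sum v_iv_j\sym{X_i}{X_j}$. Apply $p$. The products between $\cN$ and $\cD$ disappear. Every remaining quadratic term that is not part of $B$ contains a component of $p(\dot\xi)$.

(b) By Lemma~\ref{lem:cones}(a), the closed convex cone generated by the values of $B=B_{q_0}$ is $-p(\cC(q_0))$, and it contains no line. Hence some $\lambda$ satisfies $\lambda B(u)\ge|B(u)|$ for all $u\in\R^s$.

Suppose that $\lambda B(w)=0$. Then $w$ is in the kernel of the semidefinite form $\lambda B$, so $|B(u+\sigma w)|\le\lambda B(u)$ for all $u\in\R^s$ and $\sigma\in\R$. The polar form of $B$ therefore vanishes on every pair $(u,w)$. This means that $\sum w_iX_i(q_0)\in\cN(q_0)$, so $w=0$. Thus $\lambda B_{q_0}$ is positive definite. Rescale $\lambda$ and shrink the neighbourhood.

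(c) A finite sum $\sum B_q(w^i)$ depends only on the semidefinite matrix $\sum w^i(w^i)^T$, so $s$ terms suffice. The bound follows from (b). It shows that the set of such sums is closed, jointly in $q$.
\end{proof}

\subsection{Limits of trajectories}

Equation~\eqref{eq:p} gives no estimate on the velocity along $\cN$. However, once the curve is given, the equation is linear in $p(\dot\xi)$. We remove the term containing $A$ by a transport matrix, which converges by Proposition~\ref{prop:young}.

\begin{prop}\label{prop:necessary}
Let a smooth curve $\gamma$ be the uniform limit of trajectories $\xi_j$ with bounded $\rho$-variation, where $1\le\rho<2$. Then $E_\gamma(t)\in\cC(\gamma(t))$ whenever $\gamma(t)\in\Omega$.
\end{prop}

\begin{proof}
Since $\cC$ is closed, it suffices to consider an interior time $t_0$ with $q_0=\gamma(t_0)\in\Omega$. We work on a small interval $J$ around $t_0$, with the notation of Lemma~\ref{lem:normal}.

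For a curve $\xi$, let $R_\xi$ solve $\dot R_\xi=R_\xi A(\dot\xi)$, $R_\xi(t_0)=\mathrm{Id}$. Let $\phi$ be a smooth covector-valued function supported in the interior of $J$. Multiplying \eqref{eq:p} by $\phi R_\xi$ and integrating by parts gives
\[
\int_J\phi R_\xi\big(B_\xi(w(\dot\xi))-p(E_\xi)\big)\,dt=\int_J\big(\dot\phi R_\xi\,p(\dot\xi)+\phi R_\xi\,p(Y(t,\dot\xi))\big)\,dt .
\]
Write $R_j=R_{\xi_j}$, $R=R_\gamma$, $w_j=w(\dot\xi_j)$ and $w=w(\dot\gamma)$. Proposition~\ref{prop:young} gives first $\int A(\dot\xi_j)\Rightarrow\int A(\dot\gamma)$, and then $R_j\Rightarrow R$. The integrand on the right is affine in $\dot\xi$, with coefficients that are smooth in $(t,\xi,R_\xi)$. By the same proposition, the right-hand side passes to the limit. As $p(E_{\xi_j})=0$, we obtain
\begin{equation}\label{eq:limit}
\int_J\phi R_jB_{\xi_j}(w_j)\,dt\longrightarrow\int_J\phi R\big(B_\gamma(w)-p(E_\gamma)\big)\,dt .
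\end{equation}

If $J$ is small and $j$ is large, $R_j$ is close to the identity, and so $\lambda R_jB_{\xi_j}(w_j)\ge\frac12|w_j|^2$. Take $\phi=\chi\lambda$ in \eqref{eq:limit}, with $\chi\ge0$. It follows that $(w_j)$ is bounded in $L^2$ on compact subsets of the interior of $J$. By Proposition~\ref{prop:young}, $w_j\to w$ as distributions. Hence $w_j\to w$ weakly in $L^2$ on such subsets.

Suppose that $E_\gamma(t_0)\notin\cC(q_0)$. By separation, there is a covector $\mu$ with $\mu B_{q_0}\ge0$ and $\mu\,p(E_\gamma(t_0))>0$. After adding a small positive multiple of $\lambda$ to $\mu$, we have $\mu B_{\gamma(t)}\ge0$ and $\mu\,p(E_\gamma(t))>0$ for all $t$ near $t_0$. Let $\chi\ge0$ be a nonzero test function supported there, and take $\phi=\chi\mu R^{-1}$. The $L^2$ bound and \eqref{eq:limit} give
\[
\lim_j\int_J\chi\,\mu B_\gamma(w_j)\,dt=\int_J\chi\,\mu\big(B_\gamma(w)-p(E_\gamma)\big)\,dt<\int_J\chi\,\mu B_\gamma(w)\,dt .
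\]
This contradicts the weak lower semicontinuity of a nonnegative quadratic form.
\end{proof}

\subsection{The criterion}

\begin{thm}\label{thm:curve}
Let $\Sigma$ be a FACCS and let $1/2<\alpha<1$. For a smooth curve $\gamma\colon I\to\Omega$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma$ is trackable with bounded length;
\item[(ii)] $\gamma$ is $\alpha$-trackable;
\item[(iii)] $E_\gamma(t)\in\cC(\gamma(t))$ for every $t\in I$.
\end{enumerate}
In that case \textup{(i)} and \textup{(ii)} also hold strongly.
\end{thm}

\begin{proof}
Proposition~\ref{prop:necessary}, with $\rho=1$ or $\rho=1/\alpha$, shows that each of (i) and (ii) implies (iii).

Assume (iii). Cover $\gamma(I)$ by finitely many neighbourhoods as in Lemma~\ref{lem:normal}, and cut off the corresponding frames of $\cD$. By part (c) of that lemma, for every $t$ there is a field $V_t=D-\sum_{i\le s}\sym{Z_i}{Z_i}$ with $V_t(\gamma(t))=E_\gamma(t)$. Here $D$ and the $Z_i$ are combinations of the cut-off fields with constant coefficients, bounded independently of $t$. Thus the $V_t$ are uniformly Lipschitz. They belong to $\K_n$ by Lemma~\ref{lem:cones}(c).

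Let $(\chi_i)$ be a smooth partition of unity on $I$, pick $t_i$ in the support of $\chi_i$, and put $F(t,q)=\sum_i\chi_i(t)V_{t_i}(q)$. As the supports shrink, $F(t,\gamma(t))\to E_\gamma(t)$ uniformly. By Gronwall's lemma, the solution of $E_\xi=F(t,\xi)$ with the initial data of $\gamma$ converges to $\gamma$ in $C^1$. It has order $n$, so Proposition~\ref{prop:averaging} gives the strong forms of (i) and (ii).
\end{proof}

\begin{thm}\label{thm:criterion}
For every FACCS on an $n$-dimensional manifold, the following are equivalent:
\begin{enumerate}
\item[(i)] every smooth curve is trackable with bounded length;
\item[(ii)] the $\alpha$-CTP holds for some $\alpha\in(1/2,1)$;
\item[(iii)] the $\alpha$-CTP holds for every $\alpha\in[0,1)$;
\item[(iv)] $\K_n(q)=T_qQ$ for all $q$ in a dense subset of $Q$;
\item[(v)] $\cD=TQ$ on $\Omega$.
\end{enumerate}
In particular, these properties do not depend on the external force $Y$.
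\end{thm}

\begin{proof}
Conditions (iv) and (v) are equivalent by Lemma~\ref{lem:cones}, since $\cD$ has locally constant rank. Clearly (iii) implies (ii).

If (v) fails at $q\in\Omega$, then $\cC(q)\ne T_qQ$. Some smooth curve passes through $q$ with a defect outside $\cC(q)$. By Proposition~\ref{prop:necessary}, both (i) and (ii) fail.

It remains to deduce (i) and (iii) from (v). By Proposition~\ref{prop:averaging}, it suffices to approximate any smooth curve $\gamma$ in $C^1$ by curves of order $n$ with the same initial point. The curve $\gamma$ need not meet $\Omega$, so we use free motions, that is, curves with zero defect.

Divide $I$ by times $t_i=ih$. Put $q_0=\gamma(0)$, and for $i\ge1$ choose $q_i\in\Omega$ within distance $h^2$ of $\gamma(t_i)$. Let $\xi_v$ be the free motion leaving $q_i$ at time $t_i$ with velocity $v$. In a chart, the map $v\mapsto(\xi_v(t_{i+1})-q_i)/h$ is $O(h)$-close to the identity in $C^1$ on bounded sets. For small $h$, there is therefore a free motion from $q_i$ to $q_{i+1}$ on $[t_i,t_{i+1}]$ whose velocity differs from $\dot\gamma$ by $O(h)$.

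At each interior node, extend the two adjacent arcs slightly. Interpolate between them in a chart, using a cut-off function on $[t_i-\delta,t_i+\delta]$. The arcs differ there by $O(h\delta)$, so the velocity changes by $O(h)$. For small $\delta$, the defect of the resulting smooth curve is supported at times when the curve is in $\Omega$. By (v) and Lemma~\ref{lem:cones}(c), every vector field with compact support in $\Omega$ lies in $\Lin(\K_n)$. Hence this curve has order $n$, and it is $O(h)$-close to $\gamma$ in $C^1$.
\end{proof}

We call a FACCS \emph{rational} if $Q=(-1,1)^n$ and its Christoffel symbols and control vector fields are rational functions with rational coefficients and no poles in $Q$.

\begin{corol}\label{cor:decidable}
For $1/2<\alpha<1$, the $\alpha$-CTP of a rational FACCS is decidable.
\end{corol}

\begin{proof}
Let $\Pi_l(q)$ be the orthogonal projection onto $\cD_l(q)$. The columns of $\Pi_{l-1}$ generate $\cD_{l-1}$. Hence $\Pi_l(q)$ is defined by an explicit first-order formula in $q$, $\Pi_{l-1}(q)$ and $D\Pi_{l-1}(q)$. Starting from $\Pi_0$, apply this formula wherever the previous map is differentiable, and use the value zero elsewhere. This produces, effectively, a semialgebraic map that equals $\Pi_n$ on $\Omega$. The Tarski--Seidenberg algorithm decides whether this map is the identity on a dense set.
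\end{proof}

\subsection{Uniform tracking and the number of forces}

When $\cN$ has rank at most one, the obstruction survives uniform limits.

\begin{prop}\label{prop:rankone}
If $\cD(q_0)\neq T_{q_0}Q$ and $\dim\cN(q_0)\le1$ at some $q_0\in\Omega$, then the CTP fails.
\end{prop}

\begin{proof}
We use Lemma~\ref{lem:normal} and take $I=[0,1]$. Let the field $X$ span $\cN$ near $q_0$, with $X=0$ if $\cN=0$. By integrating along $X$, we find near $q_0$ a smooth matrix function $P(q)$ and smooth $\R^m$-valued functions $h(t,q)$ and $f(q)$ such that
\begin{gather*}
XP=PA(X),\qquad Xh=P\,p\big(Y(t,X)-Y(t,0)\big),\qquad Xf=0,\\
P(q_0)=\mathrm{Id},\qquad f(q_0)=0,\qquad df_{q_0}=p .
\end{gather*}

Let $\xi$ be a trajectory that stays in the ball of radius $\delta$ around $q_0$. Put $w=w(\dot\xi)$ and $\eta=P\,p(\dot\xi)-h$. The component of $\dot\xi$ along $X$ cancels from the derivatives of $\eta$ and $f(\xi)$. By \eqref{eq:p},
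\begin{align*}
\dot\eta&=-PB_\xi(w)+O\big((1+|\eta|)(1+|w|+|\eta|)\big),\\
\tfrac d{dt}f(\xi)&=\eta+O(1)+O(\delta)(|w|+|\eta|),
\end{align*}
with constants independent of $\xi$ and $\delta$. Let $V=-\lambda\eta+Kf(\xi)\cdot\eta$. Choosing first $K$ large and then $\delta$ small, we get
\[
\dot V\ge c(|w|^2+|\eta|^2)-C,\qquad |V|\le C|\eta|,
\]
with $c,C>0$ independent of $\xi$.

In particular $\dot V\ge c'V^2-C$ on $[0,1]$ for some $c'>0$. This bounds $|V|$ on $[1/3,2/3]$: a large positive value would force blow-up before time $1$, and a large negative value would force backward blow-up before time $0$ is reached. Integrating the inequality for $\dot V$, we conclude that
\[
\int_{1/3}^{2/3}\big|\tfrac d{dt}f(\xi)\big|^2dt\le C'
\]
with $C'$ independent of $\xi$. This bound passes to uniform limits. Since $df_{q_0}\ne0$, a rapidly oscillating smooth curve in the open ball violates it.
\end{proof}

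Thus the conditions of Theorem~\ref{thm:criterion} characterize the usual CTP among systems for which $\dim\cN\le1$ at all regular points where $\cD\neq TQ$.

\begin{thm}\label{thm:two}
Let $\nabla$ be an affine connection on a manifold $Q$ of dimension $n\ge2$.
\begin{enumerate}
\item[(a)] No FACCS with a single control vector field has the CTP.
\item[(b)] For all $Z$ in a residual subset of $\mathfrak X(Q)$, with the $C^\infty_{\rm loc}$ topology, the pair $\mathscr Y=\{Z,\nabla_ZZ\}$ satisfies the conditions of Theorem~\ref{thm:criterion}.
\item[(c)] If $\nabla$ is a Levi-Civita connection, the same holds for $\mathscr Y=\{\grad f,\grad|df|^2\}$, for all $f$ in a residual subset of $C^\infty(Q)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The distribution $\cD_0$ has rank at most one, so $\cC_1/\cD_0$ is a half-line or a point. Hence $\cD=\cD_0$, and Proposition~\ref{prop:rankone} applies.

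(b) Put $W_1=\nabla_ZZ$ and $W_{j+1}=\sym Z{W_j}$. By Lemma~\ref{lem:product}, $W_j\in\Lin(\K_{j-1})$. In coordinates, $W_j$ equals $D^jZ(Z,\dots,Z)$ plus terms that depend only on the $(j-1)$-jet of $Z$. If $Z(q)\ne0$, the vectors $W_1(q),\dots,W_n(q)$ can therefore be prescribed by choosing the derivatives of $Z$ at $q$ successively. Their determinant is thus a nonzero polynomial in the $n$-jet of $Z$ at $q$, and it is nonzero for an open dense set of fields $Z$. Intersecting these sets over a countable dense set of points $q$ gives condition (iv).

(c) For $Z=\grad f$ we have $\nabla_ZZ=\frac12\grad|df|^2$. The leading term of $W_j$ is the vector dual to $D^{j+1}f(Z,\dots,Z,\cdot)$. It is again arbitrary when $Z(q)\neq0$, so the same argument applies.
\end{proof}

\section{Undecidability of the tracking properties}\label{S5}

For $\alpha\le1/2$, Lie brackets can correct a position coordinate without acting on its momentum. We use this to make the momenta of a mechanical system obey an arbitrary quadratic differential equation while the positions follow the reference curve. Tracking then depends on how long the solutions of that equation exist.

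\subsection{Lifespans of quadratic differential equations}

Let $(\mathsf A_\nu)_{\nu\in\N}$ be a standard enumeration of the recursively enumerable sets of positive integers. The set $\{\nu\mid\mathsf A_\nu=\emptyset\}$ is not recursively enumerable. Neither is $\{\nu\mid\mathsf A_\nu\text{ is infinite}\}$, nor its complement \cite{Soare}.

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, the relation $c_1\in\mathsf A_\nu$ is Diophantine. Using sums of four squares and new unknowns for products, we obtain a finite family $\mathscr P_\nu$ of integer polynomials of degree at most two such that
\[
\mathsf A_\nu=\{c_1\mid c\in\Z^d,\ D(c)=0\text{ for all }D\in\mathscr P_\nu\}.
\]
This family is computable from $\nu$. Its cardinality and $d$ do not depend on $\nu$.

The next lemma detects integers through the zeros of sine functions, an idea found in \cite{Ric}. Here all constraints are enforced by blow-up, so that no initial condition has to be specified.

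\begin{lemma}\label{lem:lifespan}
One can compute from $\nu$ polynomial vector fields $f^\circ_\nu$ and $f_\nu$, of degree at most two, with integer coefficients and in dimensions independent of $\nu$, with the following properties.
\begin{enumerate}
\item[(a)] If $\mathsf A_\nu\ne\emptyset$, then $f_\nu^\circ$ has a bounded integral curve on $[0,\infty)$. If $\mathsf A_\nu=\emptyset$, it has no integral curve on $[0,10]$.
\item[(b)] The field $f_\nu$ has integral curves on arbitrarily long intervals if and only if $\mathsf A_\nu$ is infinite.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the equation $\dot r=r^2+g(t)$ the \emph{test} of $g$. If $-C^2\le g\le0$, its solution with $r(0)=0$ stays in $[-C,0]$ for all $t\ge0$. Conversely,
\begin{equation}\label{eq:sturm}
\text{if the test has a solution on a compact interval of length $\ell$, then $\min g<\pi^2/\ell^2$ there.}
\end{equation}
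Indeed, otherwise $\arctan(\ell r/\pi)$ would increase by at least $\pi$.

Compute an integer $H\ge1$ such that $|D(c)-D(c')|\le H(1+|c|)\,|c-c'|_\infty$ whenever $D\in\mathscr P_\nu$ and $|c-c'|_\infty\le1$. The variables of $f_\nu^\circ$ are of three kinds. First, there are $c_1,\dots,c_d,N,S$, whose derivatives are zero. Second, there are oscillators
\[
\dot\eta=\eta',\quad\dot\eta'=-\eta,\qquad\dot\zeta_i=c_i\zeta_i',\quad\dot\zeta_i'=-c_i\zeta_i\qquad(1\le i\le d).
\]
Third, there is one variable $r$ for the test of each of the functions
\begin{gather}
\pm D(c)\ \ (D\in\mathscr P_\nu),\qquad 36H^2(1+|c|^2)+1-N,\qquad N^2+1-S,\label{eq:t1}\\
\eta^2+\eta'^2+1-S^2,\qquad NS+1-\zeta_i^2-\zeta_i'^2,\label{eq:t2}\\
\zeta_i^2-\eta^2.\label{eq:t3}
\end{gather}

Let $c$ be an integer zero of $\mathscr P_\nu$. Take $N=36H^2(1+|c|^2)+1$, take $S$ large, and put
\[
\eta=\sqrt{S^2-1}\,\sin t,\qquad\zeta_i=\sqrt{NS+1}\,\sin c_it .
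\]
Since $|\sin c_it|\le|c_i|\,|\sin t|$ for integer $c_i$, all the tested functions are bounded and nonpositive. This gives a bounded solution on $[0,\infty)$.

Conversely, consider any solution on $[0,10]$. The functions \eqref{eq:t1} and \eqref{eq:t2} are constant along it, so they are smaller than $1/10$ by \eqref{eq:sturm}. Hence
\[
|D(c)|<\tfrac1{10},\qquad N\ge36H^2(1+|c|^2),\qquad S\ge N^2,\qquad|\dot\eta|\le S,
\]
and $\zeta_i=A_i\sin(c_it+\varphi_i)$ with $A_i^2\ge NS$.

The function $\eta$ has two zeros in $[1,9]$ at distance $\pi$ from each other. Let $t_*$ be either of them, and let $h=S^{-1/2}$. Apply \eqref{eq:sturm} to the test of \eqref{eq:t3} on $[t_*-h,t_*+h]$. At some time in this interval,
\[
\zeta_i^2\le S^2h^2+\frac{\pi^2}{4h^2}\le4S .
\]
As $|c_i|h\le N^{-1/2}$, it follows that $|\sin(c_it_*+\varphi_i)|\le3N^{-1/2}$. Using both zeros, we get $|\sin\pi c_i|\le6N^{-1/2}$. Hence some $\bar c\in\Z^d$ satisfies $|c-\bar c|_\infty\le3N^{-1/2}$. For every $D\in\mathscr P_\nu$,
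\[
|D(\bar c)|\le\tfrac1{10}+3H(1+|c|)N^{-1/2}\le\tfrac1{10}+\tfrac{\sqrt2}2<1 .
\]
Thus $D(\bar c)=0$, and $\bar c_1\in\mathsf A_\nu$. This proves (a).

To define $f_\nu$, add a variable $\varepsilon$ with $\dot\varepsilon=0$, together with the tests of $2-\varepsilon c_1$ and of $\varepsilon^2$. A solution on $[0,T]$, with $T\ge10$, has $\varepsilon c_1\ge1$ and $|\varepsilon|<\pi/T$. The element $\bar c_1$ of $\mathsf A_\nu$ found above is then at least $T/\pi-1$. Conversely, if $c_1\in\mathsf A_\nu$ and $c_1\ge2T$, take $\varepsilon=2/c_1$. The two new tests have the solutions $0$ and $\varepsilon\tan\varepsilon t$ on $[0,T]$. This proves (b).
\end{proof}

The \emph{homogenization} of a vector field $f$ of degree at most two is the homogeneous quadratic map $F(p_0,p')=(0,\,p_0^2f(p'/p_0))$. For the SCTP we need a controlled version of the lemma, in which all initial conditions must survive.

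\begin{lemma}\label{lem:survive}
One can compute from $\nu$ a homogeneous quadratic map $\Phi\colon\R^m\to\R^m$ with integer coefficients and a coordinate subspace $U\subset\R^m$, with $m$ and $U$ independent of $\nu$, such that the system
\begin{equation}\label{eq:quad}
\dot p=\Phi(p)+v(t),\qquad v(t)\in U,
\end{equation}
has the following properties. If $\mathsf A_\nu=\emptyset$, then from every initial condition some smooth control gives a solution on $[0,\infty)$. If $\mathsf A_\nu\neq\emptyset$, there are an initial condition and a time $\tau$ for which no continuous control gives a solution on $[0,\tau]$.
\end{lemma}

\begin{proof}
Let $F$ be the homogenization of $f_\nu^\circ$. For $\varrho\in\R$ and $\sigma=(\sigma_0,\sigma')$ in the unit sphere, consider
\begin{equation}\label{eq:sphere}
\dot\sigma=\varrho\,\big(F(\sigma)-(F(\sigma)\cdot\sigma)\,\sigma\big),\qquad\dot\varrho=\varrho^2\sigma_0 .
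\end{equation}
The set $\{\varrho\sigma_0=0\}$ is invariant, and $\varrho$ is constant along the solutions in it. Outside this set, $\sigma'/\sigma_0$ is an integral curve of $f_\nu^\circ$ in the time variable $\log|\varrho|$.

If $\mathsf A_\nu=\emptyset$, then $\log|\varrho|$ varies by at most $10$ along such a solution, so \eqref{eq:sphere} is complete. If $\mathsf A_\nu\ne\emptyset$, the bounded integral curve of $f_\nu^\circ$ gives a solution with $\varrho(0)=1$ and with $\sigma_0$ bounded below by a positive constant. This solution blows up in finite time.

Put $P_\beta=\varrho\sigma^\beta$ for the multi-indices with $|\beta|\le3$. The derivative of $P_\beta$ is $\varrho^2$ times a polynomial of degree at most $6$ in $\sigma$. We can therefore write $\dot P=\Phi_0(P)$ with $\Phi_0$ homogeneous and quadratic. Let $\mathcal V$ be the set of all vectors $P$ of this form. It is the common zero set of the quadratic forms
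\[
P_0P_{\beta+1_i}-P_\beta P_{1_i},\qquad P_\beta^2-\sum_iP_{\beta+1_i}^2\qquad(|\beta|\le2),
\]
where $1_i$ denotes a unit multi-index. Indeed, at a common zero with $P_0=0$, the second family gives $P=0$. If $P_0\neq0$, take $\varrho=P_0$ and $\sigma_i=P_{1_i}/P_0$.

Call these forms $g_1,\dots,g_L$. Let \eqref{eq:quad} be the following system in $p=(P,\kappa,u)$, where each $u_j$ has the dimension of $P$:
\[
\dot P=\Phi_0(P)+\sum_{j=1}^L\kappa_ju_j,\qquad\dot\kappa_j=g_j(P),\qquad\dot u_j=v_j .
\]
If $P(0)\in\mathcal V$ and $\kappa(0)=0$, uniqueness shows that $\kappa\equiv0$ and that $P$ follows \eqref{eq:sphere}, whatever the control. This proves the claim when $\mathsf A_\nu\ne\emptyset$.

Suppose that $\mathsf A_\nu=\emptyset$. Take any initial condition and consider the maximal forward solution with $v=0$. If $\kappa\equiv0$, then $P$ stays in $\mathcal V$ and the solution is global. Otherwise $\kappa_j(t_1)\ne0$ for some $j$ and $t_1$. Multiply $P(t)$ by a smooth cut-off function that equals $1$ up to time $t_1$ and $0$ after time $t_1+\delta$. Recompute $\kappa$ from the second equation. For small $\delta$, the function $\kappa_j$ does not vanish on $[t_1,\infty)$. Keeping the other components of $u$ constant, we solve the first equation for $u_j$ on that interval. This gives a smooth global solution.
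\end{proof}

\subsection{Mechanical realization}

Fix homogeneous quadratic maps $\Phi\colon\R^m\to\R^m$ and $\Psi\colon\R^m\to\R$ with integer coefficients. Fix also $\mathbf e_1,\dots,\mathbf e_r\in\Z^m$ and $d_1,\dots,d_r\in\Z$. Let $Q=(-1,1)^n$ have coordinates $(a,b,x_1,\dots,x_r,y,z_1,\dots,z_m)$. Define functions $\mu_i$ and a symmetric matrix $G(y,z)$ by
\[
\mu_i=M+2z\cdot\mathbf e_i+2yd_i,\qquad p^TG(y,z)\,p=M|p|^2-2z\cdot\Phi(p)-2y\Psi(p).
\]
We compute an integer $M$ for which the $\mu_i$ are positive and $G$ is positive definite on the closed cube. The term $z\cdot\Phi(p)$ is the Hamiltonian of a cotangent lift, a standard way to embed a flow in a mechanical system (see, for instance, \cite{Tao}).

Consider the kinetic energy
\[
\mathcal L=\frac12\Big(\dot a^2+\dot b^2+\dot y^2+\sum_{i=1}^r\mu_i\dot x_i^2+\theta^TG^{-1}\theta\Big),\qquad\theta_j=\dot z_j-a^j\,\dot b\quad(1\le j\le m),
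\]
where $a^j$ is the $j$-th power of $a$. Let $\Sigma$ be the rational FACCS given by its Levi-Civita connection, by $Y=0$, and by the two control vector fields
\[
\grad b,\qquad\grad h,\qquad\text{where }h=ab+\sum_{i=1}^rb^{i+1}x_i .
\]
The Euler--Lagrange equations for $z$ and $y$ are
\begin{equation}\label{eq:EL}
\theta=G(y,z)\,p,\qquad\dot p=\Phi(p)+\sum_i\dot x_i^2\,\mathbf e_i,\qquad\ddot y=\Psi(p)+\sum_i\dot x_i^2\,d_i ,
\end{equation}
where the first one defines the momentum $p$. Since $b$ and $h$ do not depend on $y$ or $z$, every trajectory of $\Sigma$ satisfies \eqref{eq:EL}. The coordinate $y$ may be omitted throughout, together with $\Psi$, the $d_i$ and the last equation.

\begin{prop}\label{prop:realize}
Let $\gamma=(a,b,x,y,z)\colon I\to Q$ be smooth. Suppose that smooth functions $\bar p$ and $s_1,\dots,s_r$ on $I$ satisfy
\begin{equation}\label{eq:relaxed}
\dot{\bar p}=\Phi(\bar p)+\sum_i(\dot x_i^2+s_i^2)\,\mathbf e_i,\qquad\ddot y=\Psi(\bar p)+\sum_i(\dot x_i^2+s_i^2)\,d_i .
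\end{equation}
Then $\gamma$ is $\frac12$-trackable. It is strongly $\frac12$-trackable if $\bar p(0)$ is the momentum of $\gamma$ at time $0$.
\end{prop}

\begin{proof}
For a Levi-Civita connection, $\sym{\grad f_1}{\grad f_2}$ is the gradient of the scalar product of $df_1$ and $df_2$. Here $db$ has unit length and is orthogonal to $da$ and to the $dx_i$. Hence
\[
\sym{\grad b}{\grad b}=0,\qquad\sym{\grad b}{\grad\partial_b^jh}=\grad\partial_b^{j+1}h .
\]
By Lemma~\ref{lem:product}, $\grad\partial_b^jh\in\Lin(\K_j)$. By triangularity, the forms $db$ and $d(\partial_b^jh)$, $1\le j\le r+1$, are a frame of $\spa\{db,da,dx_1,\dots,dx_r\}$. Every smooth curve satisfying \eqref{eq:EL} therefore has order $r+1$. By Proposition~\ref{prop:averaging}, it suffices to approximate $\gamma$ by such curves.

Put $x_i^\omega(t)=x_i(t)+\sqrt2\int_0^ts_i(t')\sin\omega t'\,dt'$. Let $(p^\omega,y^\omega)$ solve the last two equations of \eqref{eq:EL} with $x=x^\omega$ and initial data $\bar p(0),y(0),\dot y(0)$. The averaged system is \eqref{eq:relaxed}. For large $\omega$ the solution thus exists on $I$, and $(x^\omega,y^\omega)\to(x,y)$ uniformly with bounded derivatives. Fix a large $\omega$.

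The first equation of \eqref{eq:EL} is now a control-affine system for $(a,b,z)$, with controls $\dot a,\dot b$ and vector fields
\[
X_0=\big(G(y^\omega(t),z)\,p^\omega(t)\big)\cdot\partial_z,\qquad X_1=\partial_a,\qquad X_2=\partial_b+\sum_{j=1}^ma^j\partial_{z_j}.
\]
The fields $X_1$ and $\mathrm{ad}_{X_1}^jX_2$, $0\le j\le m$, form a frame. By Proposition~\ref{prop:brackets}, smooth solutions approximate the components $(a,b,z)$ of $\gamma$ in $\|\cdot\|_{1/2}$. They can be chosen with the same initial point and the same values of $\dot a(0)$ and $\dot b(0)$. If $\bar p(0)$ is the initial momentum of $\gamma$, then $\dot z(0)$ is the same too.
\end{proof}

\subsection{The undecidability theorem}

\begin{thm}\label{thm:undec}
One can compute from $\nu\in\N$ two rational systems $\Sigma_\nu$ and $\Sigma'_\nu$, whose dimensions do not depend on $\nu$, as follows. Each has a Levi-Civita connection, no external force, and two control vector fields that are gradients of polynomials. For every $\alpha\in[0,1/2]$,
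\begin{enumerate}
\item[(a)] $\Sigma_\nu$ has the $\alpha$-CTP if and only if $\mathsf A_\nu$ is infinite;
\item[(b)] $\Sigma'_\nu$ has the $\alpha$-SCTP if and only if $\mathsf A_\nu$ is empty.
\end{enumerate}
In particular, the CTP and the SCTP are undecidable in this class. Neither the systems with the CTP, nor those without it, nor those with the SCTP form a recursively enumerable set.
\end{thm}

\begin{proof}
(a) Let $\Phi$ be the homogenization of $f_\nu$, and write $p=(p_0,p')$. Take $r=1$, $\mathbf e_1=0$, $d_1=1$ and $\Psi=-p_0^2$. Along every trajectory,
\[
\dot p=\Phi(p),\qquad\ddot y=\dot x_1^2-p_0^2 .
\]
The component $p_0$ is constant. The solutions with $p_0\neq0$ are $p(t)=p_0\,(1,\chi(p_0t))$, where $\chi$ is an integral curve of $f_\nu$.

Suppose that $\mathsf A_\nu$ is infinite, and let $\gamma$ be a smooth curve on $[0,\tau]$. Choose $p_0>0$ so large that $\ddot y-\dot x_1^2+p_0^2>0$ along $\gamma$, and let $s_1$ be the square root of this function. By Lemma~\ref{lem:lifespan}(b), $f_\nu$ has an integral curve on $[0,p_0\tau]$. It gives a solution of \eqref{eq:relaxed}, so $\gamma$ is $\frac12$-trackable.

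Suppose that $\mathsf A_\nu$ is finite. Then the integral curves of $f_\nu$ are defined on intervals of length at most some $T_0$. Every trajectory on $[0,1]$ thus has $|p_0|\le T_0$, so that $y(t)+T_0^2t^2/2$ is convex. Convexity passes to uniform limits. A curve with $y(t)=\delta\sin(t/\delta)$ is therefore not $0$-trackable when $\delta$ is small.

(b) Omit the coordinate $y$. Take $\Phi$ and $U$ from Lemma~\ref{lem:survive}, and let the $\mathbf e_i$ be the coordinate vectors of $U$ and their opposites.

Suppose that $\mathsf A_\nu=\emptyset$, and let $\gamma$ be smooth. Choose a smooth solution $(\bar p,v)$ of \eqref{eq:quad} starting at the initial momentum of $\gamma$. The $\mathbf e_i$ come in opposite pairs, so we can write $v-\sum\dot x_i^2\mathbf e_i=\sum s_i^2\mathbf e_i$ on $I$ with smooth positive functions $s_i$. By Proposition~\ref{prop:realize}, $\gamma$ is strongly $\frac12$-trackable.

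Suppose that $\mathsf A_\nu\ne\emptyset$. Take the initial condition and the time $\tau$ given by Lemma~\ref{lem:survive}, and a smooth curve $\gamma\colon[0,\tau]\to Q$ with this initial momentum. The momentum of every trajectory solves \eqref{eq:quad} with a continuous control. Hence $\gamma$ is not strongly $0$-trackable.
\end{proof}

\begin{remark}
For $\Sigma_\nu$, the formula for symmetric products of gradients gives
\[
\cD=\spa\{\grad a,\grad b,\grad x_1\},\qquad\cN=\spa\{\grad a,\grad b\}.
\]
Thus undecidability of the CTP appears at the first rank of $\cN$ that Proposition~\ref{prop:rankone} does not cover.
\end{remark}

\section{Example}\label{S6}

Consider the ellipsoidal submarine of \cite{CS,BS10,BS15}. Its configuration manifold is $\mathrm{SE}(3)$, with left-invariant frame $e_1,\dots,e_6$, body velocities $(\omega_1,\omega_2,\omega_3,v_1,v_2,v_3)$ and inertia matrix $\mathrm{diag}(J_1,J_2,J_3,M_1,M_2,M_3)$. There is no external force, and the control vector fields are multiples of $e_1$, $e_2$ and $e_6$. We take the symmetric case $J_1=J_2$, $M_1=M_2$, for which the CTP was proved in \cite{BS15}.

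The structure constants are computed in \cite[Section~4.4]{BS15}. One has $\sym{e_j}{e_j}=0$ for all $j$. The products $\sym{e_1}{e_6}$ and $\sym{e_2}{e_6}$ are nonzero multiples of $e_5$ and $e_4$, and no product $\sym{e_i}{e_j}$ has a component along $e_3$. Consequently
\[
\Omega=\mathrm{SE}(3),\qquad\cC=\cD=\spa\{e_1,e_2,e_4,e_5,e_6\},
\]
and the $e_3$-component of the defect of a curve is $\dot\omega_3$.

By Theorem~\ref{thm:curve}, a smooth curve is trackable with bounded length, or $\alpha$-trackable for some $\alpha>1/2$, if and only if its axial angular velocity $\omega_3$ is constant. For every other smooth reference curve, the length of the tracking trajectories tends to infinity as the tolerance tends to zero, whichever controls are used.

On the other hand, $[e_1,e_2]=e_3$. Apply Proposition~\ref{prop:brackets} with the drift $X_0=\omega_3(0)e_3$ and the fields $e_1,e_2,e_4,e_5,e_6$. Every smooth curve is then a $\|\cdot\|_{1/2}$-limit of smooth curves with the same initial data and constant $\omega_3$. By Theorem~\ref{thm:curve}, these curves are strongly $\frac12$-trackable. Hence the symmetric submarine has the $\alpha$-SCTP for every $\alpha\le1/2$, and it does not have the $\alpha$-CTP for any $\alpha>1/2$.

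\end{document}
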